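\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tu}{\widetilde u}
\newcommand{\bs}{\bar\sigma}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\tp}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Error Estimates for Pseudo-time Data-Driven POD Reduction of Linear Operator Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

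\begin{abstract}
This paper analyzes the pseudo-time Proper Orthogonal Decomposition (POD) method of Wei, Xiong, Zhang and Zhang for an equation $u=\mathcal Rf$ with $\mathcal R$ compact, self-adjoint and positive. Their error estimate requires exact data and a source made of finitely many eigenfunctions. We prove an estimate for arbitrary sources and noisy data. It has a term for the time step, but no term for the finite time horizon and no spectral cutoff or stiffness factor. The eigenvalue tail is replaced by the reciprocal of $\lambda_1^{-1}+\dots+\lambda_{n+1}^{-1}$, where $n$ is the number of modes. For sufficiently small time steps we then determine the exact order of the worst-case error over all operators of norm at most one. For $\|f\|\le1$ and noise level $\delta$ it is $\delta^{1/2}+n^{-5/12}e^{-\pi\sqrt{n/6}}$, and we find it under every H\"older source condition. In the same worst-case setting, for source exponents $0<\nu\le2$, we determine asymptotically how many modes the reduced Tikhonov method needs to be order optimal. The upper bounds are applied to elliptic inverse source problems and to Fredholm equations of the first kind.
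\end{abstract}

\noindent\textbf{Keywords:} Linear operator equation, Proper orthogonal decomposition, Pseudo-time evolution, Sharp convergence rates

\section{Introduction}
Source identification, deblurring and many other inverse problems lead to a linear equation $u=\mathcal Rf$, in which $f$ must be found from a measurement $m$ of $u$ \cite{EHN}. Iterative regularization methods apply $\mathcal R$ many times, so there is much to gain from replacing it by a model of small dimension.

The Proper Orthogonal Decomposition (POD) builds such a model from snapshots of an evolution equation \cite{Sir}. The standard error analysis for parabolic problems, with difference quotients among the snapshots, is that of Kunisch and Volkwein \cite{KV}. POD was applied to parabolic inverse source problems in \cite{WZZ}. Zhang and Zhang \cite{ZZ} then proposed to generate the snapshots from the measurement itself. Their analysis includes random noise. It relies on truncating the source to finitely many eigenfunctions, and it gives a rate for the source in $H^{-1}$ and boundedness in $L^2$.

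Wei, Xiong, Zhang and Zhang \cite{WXZZ} carried this idea over to stationary equations. With $A=\mathcal R^{-1}$, they sample the solution of
\begin{equation}\label{eq:flow}
 \tu_t+A\tu=m\quad\text{on }(0,T),\qquad \tu(0)=0,
\end{equation}
with step $\tau=T/M$, and compute the Galerkin approximation $u_n$ of $u$ from the first $n$ POD modes. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $A$ and $\lambda_1\ge\lambda_2\ge\cdots$ the POD eigenvalues. Their main result \cite[Theorem 2.5]{WXZZ} assumes that $m=u$ and that $f$ is a combination of the first $L\le M$ eigenfunctions. It reads
\begin{equation}\label{eq:old}
 \|u-u_n\|\le C\Big(\frac{e^{-\mu_1T}}{\mu_1}+\varepsilon_h+\frac{\mu_L}{\sqrt{\mu_1}}\sqrt{\|\mathrm V\|_2\,\rho}\Big)\|f\|,
 \qquad \rho=\sum_{j>n}\lambda_j ,
\end{equation}
where $\varepsilon_h$ is the spatial discretization error and $\mathrm V$ is the POD stiffness matrix. This leaves out the discontinuous sources and noisy data on which the method was successfully tested in \cite{WXZZ}. It also gives no rate in $n$ and no bound for the reconstructed source, and its constant depends on the operator (Remark~\ref{rem:old}).

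In this paper we remove both assumptions and determine the convergence rate. The snapshots may be exact in time, as in \eqref{eq:old}, or computed by the backward Euler scheme. Suppose that $\|A^\nu f\|\le1$ for some $\nu\ge0$ and that $\|m-u\|\le\delta$. Theorem~\ref{thm:main} states that, for every $\epsilon$ between $\tau$ and $T/(\lceil\nu\rceil+1)$,
\begin{equation}\label{eq:new}
 \|A^{1/2}(u-u_n)\|\le C\Big(\epsilon^{\nu+1/2}+\epsilon^{-1/2}\delta
 +\epsilon^{-1}\Big(\sum_{j=1}^{n+1}\frac1{\lambda_j}\Big)^{-1/2}\Big),
\end{equation}
with $C$ depending only on $\nu$ and $T$. The reciprocal of the sum is at most $\lambda_{n+1}\le\rho$, and this gain is what leads to the exact rate. To state that rate, put
\begin{equation}\label{eq:kappa}
 \beta=\nu+\tfrac32,\qquad
 \kappa_n=n^{-\frac12-\frac1{2\beta}}e^{-\pi\sqrt{n/\beta}},\qquad
 \hat\kappa_n=n^{-\frac12-\frac1{4\beta}}e^{-\pi\sqrt{n/\beta}} ,
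\end{equation}
and let $f_n$ be the reduced Tikhonov reconstruction with an a priori choice of the parameter. For large $n$, small $\delta$ and sufficiently small $\tau$, Theorems~\ref{thm:rate} and~\ref{thm:lower} give
\begin{align}
 \sup\|u-u_n\|&\asymp\delta^{\frac{2\nu+1}{2\nu+2}}+\kappa_n^{\nu+1/2} &&(\nu\ge0),\label{eq:orderu}\\
 \sup\|f-f_n\|&\asymp\delta^{\frac{\nu}{\nu+1}}+\hat\kappa_n^{\nu} &&(0<\nu\le2).\label{eq:orderf}
\end{align}
The suprema run over all operators with $\mu_1\ge1$ and all $f,m$ as above. Thus both the exponential and the algebraic factors in \eqref{eq:kappa} are sharp.

Several earlier ideas enter the proofs. Fast decay of singular values under a Lyapunov or displacement equation is well known \cite{ASZ,BT}, and related decay estimates for parabolic model reduction appear in \cite{WWZ}. We obtain the precise decay needed here from an inequality of Ganelius \cite{Gan,TOS}. Approximating a target by snapshots with controlled coefficients is also an established device; see \cite{HT}. Exact formulas for POD errors in stronger norms \cite{LS} avoid the factor $\|\mathrm V\|_2$, but they contain the projection errors of the discarded modes. We estimate those errors by reading a Lyapunov equation in the POD basis, where it produces the Cauchy matrices familiar from balanced realizations \cite{Ober}. Finally, order-optimal regularization in rational Krylov spaces is proved in \cite{Grimm,Kin}. Those spaces are not truncated by POD, and the effect of this truncation is our subject.

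Section~\ref{sec:frame} describes the method and proves the upper bounds. Section~\ref{sec:app} applies them to the two problem classes of \cite{WXZZ}. Section~\ref{sec:sharp} proves the lower bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Linear Operator Equation}\label{sec:frame}
Let $X$ be a real Hilbert space, of finite or infinite dimension, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$.

\begin{assumption}\label{ass}
The operator $\mathcal R$ on $X$ is compact, self-adjoint, positive and injective, and $A=\mathcal R^{-1}$. The source $f$ belongs to $D(A^\nu)$ for some $\nu\ge0$, the state is $u=\mathcal Rf$, and the measurement $m\in X$ satisfies $\|m-u\|\le\delta$.
\end{assumption}

The choice $\nu=0$ allows every $f\in X$. Let $(\mu_k,\phi_k)$ be the orthonormal eigenpairs of $A$, and write $m_k=(m,\phi_k)$, $a(v,v')=(A^{1/2}v,A^{1/2}v')$ and $\|v\|_A=\|A^{1/2}v\|$. Euclidean and $\ell^2$ norms are denoted by $|\cdot|$, and $(v\otimes v)x=(v,x)v$. Outside Section~\ref{sec:app} and Remark~\ref{rem:old}, the positive constants $c,C,n_0$ and those implied by $\asymp$ depend only on $\nu$ and $T$. We set
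\[
 q=\lceil\nu\rceil+1,\qquad D_\epsilon=\epsilon^{\nu+1}\|A^\nu f\|+\delta\quad(\epsilon>0).
\]
Splitting $m=u+(m-u)$ gives
\begin{equation}\label{eq:D}
 \sum_k\min\{1,\epsilon\mu_k\}^{2\nu+2}\,m_k^2\le D_\epsilon^2 .
\end{equation}

\subsection{Pseudo-Time Scheme}
Let $r(x)=e^{-x}$ for exact integration of \eqref{eq:flow}, and $r(x)=1/(1+x)$ for the backward Euler scheme. With $B=r(\tau A)$, the states and their difference quotients are
\[
 \tu_j=(I-B^j)A^{-1}m\quad(0\le j\le M),\qquad d_j=\frac{\tu_j-\tu_{j-1}}\tau\quad(1\le j\le M).
\]
They belong to $D(A)$. We treat both schemes at once through the Cayley transform
\begin{equation}\label{eq:y}
 y(\mu)=\frac2\tau\,\frac{1-r(\tau\mu)}{1+r(\tau\mu)},\qquad
 \frac{\mu}{1+\tau\mu/2}\le y(\mu)\le\min\Big\{\mu,\frac2\tau\Big\}.
\end{equation}
The inequalities follow from $e^{-x}\le r(x)\le1/(1+x)$. Put $Y=y(A)$, $y_k=y(\mu_k)$ and $w_j=B^jYA^{-1}m$. Then
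\begin{equation}\label{eq:w}
 d_j=\tfrac12(w_{j-1}+w_j),\qquad \tau Yd_j=w_{j-1}-w_j,\qquad Y\tu_j=w_0-w_j .
\end{equation}

For $y>0$ define $\be_y\in\ell^2$ by
\[
 (\be_y)_j=\sqrt\tau\,\frac{1+z}2\,z^{j-1}\quad(j\ge1),\qquad z=\frac{2-\tau y}{2+\tau y}.
\]
These sequences are the time profiles of the eigenmodes: $\sqrt\tau(d_j,\phi_k)=\omega_k(\be_{y_k})_j$, where $\omega_k=y_km_k/\mu_k$. Summing a geometric series gives $\langle\be_y,\be_{y'}\rangle=1/(y+y')$. For any family of vectors with these inner products and any distinct $a_i>0$, Cauchy's determinant yields the classical M\"untz formula \cite{BE}
\begin{equation}\label{eq:muntz}
 \dist\big(\be_y,\spn\{\be_{a_1},\dots,\be_{a_l}\}\big)=\frac1{\sqrt{2y}}\prod_{i=1}^l\Big|\frac{y-a_i}{y+a_i}\Big| .
\end{equation}

\subsection{Construction of the POD Basis Functions}
Define $S:\bbR^{2M}\to X$ and $G:X\to X$ by
\[
 S\bc=\sqrt\tau\sum_{j=1}^M(\bc_jd_j+\bc_{M+j}\tu_j),\qquad G=SS^* .
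\]
Let $\sigma_1\ge\dots\ge\sigma_N>0$ be the nonzero singular values of $S$, with orthonormal left singular vectors $\psi_1,\dots,\psi_N$, and set $\sigma_j=0$ for $j>N$. The $\psi_j$ are the POD modes of \cite{WXZZ}, and $\sigma_j^2=(2T+\tau)\lambda_j$. Let $V_n=\spn\{\psi_j:j\le\min(n,N)\}$, with orthogonal projection $P_n$. The POD-Galerkin approximation $u_n\in V_n$ is defined by
\[
 a(u_n,\psi)=(f,\psi)\qquad\text{for all }\psi\in V_n ,
\]
so it is the best approximation of $u$ from $V_n$ in $\|\cdot\|_A$. Its error will be measured by
\[
 \eta_n=\Big(\sum_{j=1}^{n+1}\sigma_j^{-2}\Big)^{-1/2}\quad(n<N),\qquad \eta_n=0\quad(n\ge N).
\]
Clearly $\eta_n^2\le\sigma_{n+1}^2\le3T\rho$.

Since $\tu_j=\tau(d_1+\dots+d_j)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:G}
 \tau\sum_{j=1}^M(d_j,x)^2\le(Gx,x)\le(1+T^2)\,\tau\sum_{j=1}^M(d_j,x)^2\qquad(x\in X).
\end{equation}
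In particular,
\begin{equation}\label{eq:row}
 |S^*\phi_k|^2\le C\omega_k^2/y_k\le Cm_k^2/\mu_k .
\end{equation}
The next identity is used for both the upper and the lower bounds. What matters is that its right-hand side has only one positive square.

\begin{lemma}\label{lem:lyap}
Let $\bar u=\tau\sum_{j=1}^M\tu_j$, $U_j=\tu_j+\frac\tau2w_j$, $\gamma=(1+\tau^2/4)^{1/2}$ and $p=\gamma w_0+\gamma^{-1}\bar u$. Then
\begin{equation}\label{eq:lyap}
 YG+GY=p\otimes p-Z,\qquad Z=w_M\otimes w_M+U_M\otimes U_M+\gamma^{-2}\,\bar u\otimes\bar u\ \ge0 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:w}, $U_j-U_{j-1}=\tau w_j$ and $U_j+U_{j-1}=2\tu_j$. Hence the following sums telescope:
\begin{align*}
 2\tau\sum_{j=1}^M(Yd_j,x)(d_j,x)&=(w_0,x)^2-(w_M,x)^2,\\
 2\tau\sum_{j=1}^M(Y\tu_j,x)(\tu_j,x)&=2(w_0,x)(\bar u,x)-(U_M,x)^2+\tfrac{\tau^2}4(w_0,x)^2 .
\end{align*}
Adding them gives $2(YGx,x)=(p,x)^2-(Zx,x)$ for all $x\in X$.
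\end{proof}

\subsection{Convergence of the POD Method}
We first show that functions of $A$ applied to $m$ can be reproduced from the snapshots in a short initial interval. This is why the trajectory need not approach its steady state.

\begin{lemma}\label{lem:filter}
Let $\tau\le\epsilon\le T/q$. Let $F$ be analytic near the disk $|s|\le\frac12$ and bounded by $2$ on it. There are a function $g$ and a vector $\bc\in\mathbb C^{2M}$ such that $S\bc=g(\epsilon A)m$ and
\[
 |\bc|\le C\epsilon^{-1/2},\qquad |g(s)|\le\frac C{1+s}\quad(s>0),\qquad |g(s)-F(s)|\le Cs^q\quad(0<s\le\tfrac12).
\]
If $F$ has real Taylor coefficients, then $g$ and $\bc$ are real.
\end{lemma}
\begin{proof}
Put $\ell=\lfloor\epsilon/\tau\rfloor$, $\theta=\ell\tau/\epsilon\in(\frac12,1]$ and $\zeta(s)=1-r(\theta s/\ell)^\ell$. Then $|\zeta|\le3$ on the disk, and $0\le\zeta(s)\le\min\{1,s\}$ for $s>0$. The Taylor series of $\zeta(s)^k/s$ begins with $\theta^ks^{k-1}$. We can therefore choose $b_1,\dots,b_q$ so that
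\[
 g(s)=\sum_{k=1}^qb_k\,\zeta(s)^k/s
\]
has the same first $q$ Taylor coefficients as $F$. The system for the $b_k$ is triangular, with bounded entries and diagonal at least $2^{-q}$, so $|b_k|\le C$. This gives the bound on $g$, and Schwarz's lemma gives the bound on $g-F$.

By the binomial theorem, $g(\epsilon A)m$ is a combination, with bounded coefficients, of the vectors $\epsilon^{-1}\tu_{i\ell}=\epsilon^{-1}\tau\sum_{j\le i\ell}d_j$ for $1\le i\le q$. Since $q\ell\le M$, each of these is the image under $S$ of a vector of norm $\epsilon^{-1}(i\ell\tau)^{1/2}\le(q/\epsilon)^{1/2}$.
\end{proof}

The following estimate takes the place of the inverse inequality involving $\|\mathrm V\|_2$.

\begin{lemma}\label{lem:proj}
For all $n\ge0$, $\epsilon>0$ and $\bc$,
\[
 \|(I-P_n)S\bc\|\le\sigma_{n+1}|\bc|,\qquad
 \|(I-P_n)S\bc\|_A\le(\epsilon^{-1/2}\sigma_{n+1}+CD_\epsilon)\,|\bc| .
\]
\end{lemma}
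\begin{proof}
The singular value decomposition gives the first bound. It also shows that $v=(I-P_n)S\bc$ equals $S\bc'$ with $|\bc'|\le|\bc|$. The modes with $\epsilon\mu_k\le1$ contribute at most $\epsilon^{-1}\|v\|^2$ to $\|v\|_A^2$. By \eqref{eq:row} and \eqref{eq:D}, the others contribute at most $|\bc|^2\sum_{\epsilon\mu_k>1}\mu_k|S^*\phi_k|^2\le CD_\epsilon^2|\bc|^2$.
\end{proof}

These two lemmas already give an error bound in terms of $\sigma_{n+1}$. To reach $\eta_n$ we need a better approximation than the orthogonal projection. On the range of $S$ define
\[
 \tp v{v'}=\int_0^\infty(p,e^{-tG}v)(p,e^{-tG}v')\,dt,\qquad \tn v^2=\tp vv .
\]
For $v(t)=e^{-tG}v$, Lemma~\ref{lem:lyap} gives $-\frac d{dt}(Yv(t),v(t))\le(p,v(t))^2$. Integration yields
\begin{equation}\label{eq:dom}
 (Yv,v)\le\tn v^2 ,
\end{equation}
so $\tn\cdot$ is a norm. Writing $p_j=(p,\psi_j)$, we also have
\begin{equation}\label{eq:cauchy}
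 \tp{\psi_i}{\psi_j}=\frac{p_ip_j}{\sigma_i^2+\sigma_j^2},\qquad
 \tp{Gv}{v'}+\tp v{Gv'}=(p,v)(p,v').
\end{equation}
This Gram matrix is nonsingular, so the $p_j$ are nonzero and $\sigma_1,\dots,\sigma_N$ are distinct. Since $Y$ is bounded, \eqref{eq:dom} does not yet control the energy norm. The next lemma does so on suitable subspaces.

\begin{lemma}\label{lem:norm}
Let $\tau\le\epsilon\le T/q$, and let $\bs>0$ satisfy $\bs^2\ge\epsilon D_\epsilon^2$. Then
\begin{equation}\label{eq:weights}
 \sum_{j=1}^N\frac{p_j^2}{\bs^2+\sigma_j^2}\le\frac C\epsilon .
\end{equation}
Moreover, if $J\subset\{1,\dots,N\}$ and $\sum_{j\in J}\sigma_j^{-2}\le2\bs^{-2}$, then
\begin{equation}\label{eq:norm}
 \|v\|_A\le C\tn v\qquad\text{for all }v\in W=\spn\{\psi_j:j\in J\}.
\end{equation}
\end{lemma}
\begin{proof}
We have $w_0=\chi(\tau A)m$, where $\chi(x)$ is $(2/x)\tanh(x/2)$ or $1/(1+x/2)$. Lemma~\ref{lem:filter} with $F(s)=\chi(\tau s/\epsilon)$, together with \eqref{eq:D}, gives $\|w_0-S\bc\|\le CD_\epsilon$. Also $\bar u=S\bc^0$ with $|\bc^0|=\sqrt T\le T\epsilon^{-1/2}$. Hence $p=S\bc'+p'$ with $|\bc'|\le C\epsilon^{-1/2}$ and $\|p'\|\le CD_\epsilon$. The sum in \eqref{eq:weights} is at most $2|\bc'|^2+2\|p'\|^2/\bs^2\le C/\epsilon$.

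To prove \eqref{eq:norm}, let $Q$ be the inverse of $G$ on $W$ and $Q^\dagger$ its adjoint for $\tp\cdot\cdot$. By \eqref{eq:cauchy}, $Q+Q^\dagger$ is nonnegative of rank one, so its Hilbert--Schmidt norm equals its trace. Thus
\[
 2\|Q\|_{\rm HS}^2\le2\|Q\|_{\rm HS}^2+2\tr Q^2=\|Q+Q^\dagger\|_{\rm HS}^2=(2\tr Q)^2\le16\bs^{-4}.
\]
Take $v\in W$ with $\tn v=1$ and put $x=Qv$. Then $\tn x\le C\bs^{-2}$, and \eqref{eq:cauchy}, \eqref{eq:lyap} and \eqref{eq:dom} give
\[
 (p,x)^2=2\tp vx\le C\bs^{-2},\qquad (Zx,x)=(p,x)^2-2(Yv,x)\le C\bs^{-2}.
\]
If $\varphi$ is an eigenvector of $G$ or of $Y$, then $(YG\varphi,\varphi)\ge0$, and hence $(Z\varphi,\varphi)\le(p,\varphi)^2$. Testing \eqref{eq:lyap} with $x$ and $\varphi$ therefore gives
\begin{equation}\label{eq:test}
 |(Yv,\varphi)+(GYx,\varphi)|\le C\bs^{-1}|(p,\varphi)| .
\end{equation}

First let $\varphi=\psi_j$, and recall that $\tn{\psi_j}\le|p_j|/\sigma_j$. If $\sigma_j\ge\bs$, then $|(Yv,\psi_j)|\le|p_j|/\bs$ by \eqref{eq:dom}, so \eqref{eq:test} gives $\sigma_j^2|(Yx,\psi_j)|\le C|p_j|/\bs$. If $\sigma_j<\bs$, then \eqref{eq:dom} directly gives $\sigma_j|(Yx,\psi_j)|\le C|p_j|/\bs^2$. By \eqref{eq:weights},
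\begin{equation}\label{eq:SY}
 |S^*Yx|^2=\sum_j\sigma_j^2(Yx,\psi_j)^2\le C\bs^{-2}\epsilon^{-1}\le C\bs^{-2}\tau^{-1}.
\end{equation}

Now let $\varphi=\phi_k$ with $\tau\mu_k>1$. By \eqref{eq:y} and \eqref{eq:row}, we have $y_k\ge2/(3\tau)$ and
\[
 |(p,\phi_k)|\le\gamma|\omega_k|+\sqrt T\,|S^*\phi_k|\le C|m_k|(\tau\mu_k)^{-1/2}.
\]
Since $|(GYx,\phi_k)|\le|S^*Yx|\,|S^*\phi_k|$, it follows from \eqref{eq:test} and \eqref{eq:SY} that
\[
 y_k|(v,\phi_k)|\le C\bs^{-1}|m_k|(\tau\mu_k)^{-1/2}.
\]
These indices satisfy $\epsilon\mu_k>1$, so \eqref{eq:D} gives
\[
 \sum_{\tau\mu_k>1}\mu_k(v,\phi_k)^2\le C\tau\bs^{-2}D_\epsilon^2\le C .
\]
For $\tau\mu_k\le1$ we have $\mu_k\le\frac32y_k$. By \eqref{eq:dom}, these modes contribute at most $\frac32$ to $\|v\|_A^2$.
\end{proof}

We can now prove the main estimate.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. For either time scheme, every $n\ge0$ and every $\epsilon$ with $\tau\le\epsilon\le T/q$,
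\[
 \sqrt{\mu_1}\,\|u-u_n\|\le\|u-u_n\|_A\le C\big(\epsilon^{\nu+1/2}\|A^\nu f\|+\epsilon^{-1/2}\delta+\epsilon^{-1}\eta_n\big),
\]
where $C$ depends only on $\nu$ and $T$.
\end{theorem}
\begin{proof}
We may assume $f\ne0$. Take $g$ and $\bc$ from Lemma~\ref{lem:filter} with $F=1$. Since $|1-g(s)|\le Cs^{\nu+1/2}$ and $s^{1/2}|g(s)|\le C$ for all $s>0$,
\begin{equation}\label{eq:uSc}
 \|u-S\bc\|_A\le\|(I-g(\epsilon A))u\|_A+\|g(\epsilon A)(u-m)\|_A\le C\epsilon^{-1/2}D_\epsilon .
\end{equation}
Put $\bs^2=\eta_n^2+\epsilon D_\epsilon^2$, and let $\dist_A$ denote distance in $\|\cdot\|_A$. By \eqref{eq:uSc} and the best approximation property, it suffices to show that $\dist_A(S\bc,V_n)\le C\bs/\epsilon$.

Let $l\ge0$ be the largest integer with $l\le\min(n,N)$ and $\sum_{j\le l}\sigma_j^{-2}\le\bs^{-2}$. If $l=N$, then $S\bc\in V_n$ and we are done. Otherwise $\sum_{j\le l+1}\sigma_j^{-2}\ge\bs^{-2}$. This follows from maximality if $l<n$, and from $\bs\ge\eta_n$ if $l=n$. Hence, for $l<i\le N$,
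\begin{equation}\label{eq:b}
 b_i:=\prod_{j\le l}\frac{\sigma_j^2-\sigma_i^2}{\sigma_j^2+\sigma_i^2}
 \le\Big(1+\sigma_i^2\sum_{j\le l}\sigma_j^{-2}\Big)^{-1}\le\min\Big\{1,\frac{\bs^2}{\sigma_i^2}\Big\}.
\end{equation}

Write $S\bc=\sum_i\sigma_i\xi_i\psi_i$, where $\sum_i\xi_i^2\le|\bc|^2\le C/\epsilon$. The terms with $i\le l$ lie in $V_n$, and they have $\sigma_i\ge\bs$. By Lemma~\ref{lem:proj}, the sum of the terms with $\sigma_i<\bs$ has energy norm at most $(\epsilon^{-1/2}\bs+CD_\epsilon)|\bc|\le C\bs/\epsilon$.

For each remaining index $i$, the set $J=\{1,\dots,l,i\}$ satisfies the hypothesis of Lemma~\ref{lem:norm}. By \eqref{eq:cauchy}, formula \eqref{eq:muntz} applies to the vectors $\psi_j/p_j$ in the norm $\tn\cdot$. Combining it with \eqref{eq:norm} gives
\[
 \dist_A(\psi_i,V_l)\le C|p_i|\,b_i/\sigma_i .
\]
By \eqref{eq:b}, $b_i^2\le2\bs^2/(\bs^2+\sigma_i^2)$. So by \eqref{eq:weights} the remaining terms contribute at most
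\[
 C\sum_{i>l}|\xi_i|\,|p_i|\,b_i\le C|\bc|\,\bs\Big(\sum_i\frac{p_i^2}{\bs^2+\sigma_i^2}\Big)^{1/2}\le\frac{C\bs}\epsilon .\qedhere
\]
\end{proof}

We turn to the source. Define $A_n:V_n\to V_n$ by $(A_nv,\psi)=a(v,\psi)$ for $v,\psi\in V_n$. Following \cite{ZZ,WXZZ}, the reduced Tikhonov reconstruction with parameter $\epsilon^2$ is
\begin{equation}\label{eq:tik}
 f_n=\operatorname*{arg\,min}_{\psi\in V_n}\ \|A_n^{-1}\psi-m\|^2+\epsilon^2\|\psi\|^2 .
\end{equation}
The same noisy measurement determines the space $V_n$ and the misfit.

\begin{theorem}\label{thm:source}
Let Assumption~\ref{ass} hold with $\nu\le2$. For $n\ge1$ and $\tau\le\epsilon\le T/q$,
\[
 \|f-f_n\|\le C\big(\epsilon^\nu\|A^\nu f\|+\epsilon^{-1}\delta+\epsilon^{-3/2}\sigma_{n+1}\big).
\]
\end{theorem}
\begin{proof}
In the complexification of $X$, let $v=(\epsilon A+\mathrm i)^{-1}m$ and $v_n=(\epsilon A_n+\mathrm i)^{-1}P_nm$. The normal equation of \eqref{eq:tik} gives $f_n=\epsilon^{-1}\operatorname{Re}v_n$. Likewise, $\epsilon^{-1}\operatorname{Re}v=A(I+\epsilon^2A^2)^{-1}m$. Since $s^2/(1+s^2)\le s^\nu$ and $s/(1+s^2)\le1$, we have $\|f-\epsilon^{-1}\operatorname{Re}v\|\le D_\epsilon/\epsilon$.

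The vector $v_n$ is the Galerkin approximation of $v$ for the form $\epsilon a(\cdot,\cdot)+\mathrm i(\cdot,\cdot)$. In the norm $\|\cdot\|_\epsilon^2=\epsilon\|\cdot\|_A^2+\|\cdot\|^2$, this form is bounded by $1$, and its modulus on the diagonal is at least $\|\cdot\|_\epsilon^2/\sqrt2$. Lemma~\ref{lem:filter} with $F(s)=1/(s+\mathrm i)$ gives
\[
 (1+s)^{1/2}|g(s)-F(s)|\le C\min\{1,s\}^q\qquad(s>0),
\]
so $\|v-S\bc\|_\epsilon\le CD_\epsilon$ by \eqref{eq:D}. C\'ea's lemma and Lemma~\ref{lem:proj} now yield
\[
 \|v-v_n\|\le\sqrt2\,\|v-P_nS\bc\|_\epsilon\le C(D_\epsilon+\epsilon^{-1/2}\sigma_{n+1}).
\]
Divide by $\epsilon$ and use the triangle inequality.
\end{proof}

\begin{remark}
If $(2M+1)\lambda_{n+1}\le\delta^2$, then $\eta_n\le\sigma_{n+1}\le\sqrt\tau\,\delta$. In both theorems the truncation term is then bounded by the noise term, for every admissible $\epsilon$. This rule for choosing $n$ requires no knowledge of $\nu$.
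\end{remark}

\begin{remark}\label{rem:old}
Under the assumptions of \eqref{eq:old}, a Vandermonde system gives $u=S\bc$ with $\bc$ depending only on $\tau,\mu_1,\dots,\mu_L$. Hence $\|u-u_n\|_A\le\sqrt{\mu_L}\,|\bc|\,\sigma_{n+1}$. So in that case neither a horizon term nor a time step term is needed, if the constant may depend on the operator.

The constant in \eqref{eq:old} does depend on the operator. Fix $T$ and $M\ge2$, and take exact snapshots with $A=\diag(\mu,2\mu)$, $f=(1,1)$, $m=u$, $n=1$ and $\varepsilon_h=0$. As $\mu\to\infty$, every snapshot is a multiple of $A^{-1}u$ up to $O(e^{-\tau\mu})$. Thus the bracket in \eqref{eq:old} is exponentially small, and $V_1$ tends to the span of $(4,1)$. But $u=(2,1)/(2\mu)$, so $\|u-u_1\|\ge c/\mu$. The same example shows that the condition $\epsilon\ge\tau$ cannot be deleted from Theorem~\ref{thm:main}.
\end{remark}

\subsection{Convergence Rates in the Number of Modes}
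We use the following inequality of Ganelius \cite{Gan}, proved for all exponents $\beta>0$ in \cite[Theorem 4.2]{TOS}. For all large $k$ there are $x_1,\dots,x_k\in(0,1]$ with
\begin{equation}\label{eq:gan}
 \max_{0\le x\le1}x^\beta\prod_{i=1}^k\Big|\frac{x-x_i}{x+x_i}\Big|\le C_\beta\,e^{-\pi\sqrt{\beta k}} .
\end{equation}
By continuity we may take the $x_i$ distinct.

\begin{lemma}\label{lem:decay}
For $n\ge n_0$ and every $\epsilon>0$,
\[
 \eta_n^2\le C\epsilon D_\epsilon^2\big(1+(\kappa_n/\epsilon)^{2\beta}\big),\qquad
 \sigma_{n+1}^2\le C\epsilon D_\epsilon^2\big(1+(\hat\kappa_n/\epsilon)^{2\beta}\big).
\]
\end{lemma}
\begin{proof}
Let $\Lambda=\sqrt n/T$ and $l=\lceil(e^2+\pi\beta)\sqrt n\rceil$, and take the points in \eqref{eq:gan} for $k=n-l$. Write $\be_y^M$ for the first $M$ entries of $\be_y$. Let $E\subset\bbR^M$ be spanned by the vectors $\be^M_{\Lambda/x_i}$ and by the polynomials in $j$ of degree less than $l$. Then $\dim E\le n$. We claim that
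\begin{equation}\label{eq:E}
 \dist(\be^M_y,E)\le Cy^{-1/2}(y/\Lambda)^\beta e^{-\pi\sqrt{\beta n}}\qquad(0<y<2/\tau).
\end{equation}
For $y\ge\Lambda$ this follows from \eqref{eq:muntz} and \eqref{eq:gan} with $x=\Lambda/y$, because $\sqrt n-\sqrt{n-l}\le C$.

For $y<\Lambda$, expand $z^{j-1}$ about $z=1$ up to degree $l-1$. The coefficients are polynomials in $j$ of degree less than $l$. Since $0<z<1$ and $1-z\le\tau y$, the remainder is at most $(Ty)^l/l!$ for $j\le M$. Therefore
\[
 \dist(\be_y^M,E)\le\sqrt T\,(y/\Lambda)^l(e\sqrt n/l)^l\le y^{-1/2}n^{1/4}(y/\Lambda)^\beta e^{-l},
\]
which proves \eqref{eq:E}.

By \eqref{eq:G} and the optimality of the truncated singular value decomposition,
\[
 \rho_n:=\sum_{j>n}\sigma_j^2\le(1+T^2)\sum_k\omega_k^2\dist(\be^M_{y_k},E)^2 .
\]
Use \eqref{eq:E} when $\epsilon\mu_k\le1$, and the trivial bound $(2y_k)^{-1/2}$ otherwise. Since $\omega_k^2/y_k\le m_k^2/\mu_k$, $y_k\le\mu_k$ and $2\beta-1=2\nu+2$, we obtain from \eqref{eq:D}
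\[
 \rho_n\le C\epsilon D_\epsilon^2\big(1+\epsilon^{-2\beta}n^{-\beta}e^{-2\pi\sqrt{\beta n}}\big).
\]
With $i=\lceil\sqrt n\rceil$, the same bound holds for $\rho_{n-2i}$ after enlarging $C$ and $n_0$. Finally,
\[
 \sigma_{n+1}^2\le\sigma_{n-i}^2\le\rho_{n-2i}/i,\qquad \eta_n^2\le\sigma_{n-i}^2/i\le\rho_{n-2i}/i^2 ,
\]
and the lemma follows from \eqref{eq:kappa}.
\end{proof}

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass} hold with $\|A^\nu f\|\le1$, and let $n\ge n_0$.
\begin{enumerate}
\item[(a)] If $\epsilon=\max\{\tau,\delta^{1/(\nu+1)},\kappa_n\}\le T/q$, then $\sqrt{\mu_1}\,\|u-u_n\|\le\|u-u_n\|_A\le C\epsilon^{\nu+1/2}$.
\item[(b)] If $\nu\le2$ and $\epsilon=\max\{\tau,\delta^{1/(\nu+1)},\hat\kappa_n\}\le T/q$, then the solution of \eqref{eq:tik} satisfies $\|f-f_n\|\le C\epsilon^\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases $D_\epsilon\le2\epsilon^{\nu+1}$. Lemma~\ref{lem:decay} gives $\eta_n\le C\epsilon^\beta$ in (a) and $\sigma_{n+1}\le C\epsilon^\beta$ in (b). Insert these bounds into Theorems~\ref{thm:main} and~\ref{thm:source}.
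\end{proof}

\section{Application of the Error Estimates}\label{sec:app}
The constants above do not depend on the operator. The results therefore apply to spatial discretizations, uniformly in the mesh.

\subsection{Elliptic Inverse Source Problems}
Let $\Omega\subset\bbR^d$, $d\le3$, be a bounded convex polyhedron. Let $\mathcal Lu=-\nabla\cdot(a(x)\nabla u)+c(x)u$ with homogeneous Dirichlet conditions, where $a(x)$ is Lipschitz and uniformly positive and $c(x)$ is bounded and nonnegative. Let $V_h$ be the linear finite element space on a quasi-uniform mesh, $\mathcal P_h$ the $L^2$ projection onto it, and $u_h$ the finite element solution of $\mathcal Lu=f$. The snapshots are computed in $V_h$ from $\mathcal P_hm$. Constants may now depend also on $\Omega$, the coefficients and the mesh regularity.

\begin{theorem}\label{thm:ell}
Let $\|m-u\|_{L^2}\le\delta$ and $\delta_h=\|\mathcal P_hm-u_h\|_{L^2}$.
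\begin{enumerate}
\item[(a)] If $\|f\|_{L^2}\le1$, then $\delta_h\le\delta+Ch^2$ and, for all $n\ge1$,
\[
 \|u-u_n\|_{L^2}\le C\big(h^2+\tau^{1/2}+\delta_h^{1/2}+n^{-5/12}e^{-\pi\sqrt{n/6}}\big).
\]
\item[(b)] Let $0<\nu\le\frac12$, $\|\mathcal L^\nu f\|_{L^2}\le1$ and $n\ge n_0$. If $\epsilon=\max\{\tau,(\delta+h^2)^{1/(\nu+1)},\hat\kappa_n\}\le T/2$, then $\|f-f_n\|_{L^2}\le C\epsilon^\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Section~\ref{sec:frame} in $X=V_h$ to the discrete operator $\mathcal L_h$, with source $\mathcal P_hf$, state $u_h$ and noise level $\delta_h$. The smallest eigenvalue of $\mathcal L_h$ is at least that of $\mathcal L$, and $\|u-u_h\|_{L^2}\le Ch^2\|f\|_{L^2}$ \cite{Tho}. Part (a) follows from Theorem~\ref{thm:rate}(a) with $\nu=0$. When $n<n_0$ or $\epsilon>T$ in that theorem, use $\|u_h-u_n\|_A\le\|u_h\|_A\le C$ instead.

For (b), the $L^2$ and $H^1$ stability and approximation properties of $\mathcal P_h$ \cite{Tho} give, by interpolation, $\|\mathcal L_h^\nu\mathcal P_hf\|_{L^2}\le C$ and $\|f-\mathcal P_hf\|_{L^2}\le Ch^{2\nu}\le C\epsilon^\nu$. Hence $D_\epsilon\le C\epsilon^{\nu+1}$, and Lemma~\ref{lem:decay} and Theorem~\ref{thm:source} give the result.
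\end{proof}

The indicator function of a Lipschitz subdomain belongs to $D(\mathcal L^\nu)$ for every $\nu<\frac14$. Part (b) thus covers piecewise constant sources of the kind reconstructed in \cite{WXZZ}.

\subsection{Fredholm Integral Equations of the First Kind}
Let $\mathcal K_h$ be a symmetric positive definite quadrature matrix for the equation $\int_\Omega K(\cdot,x)f(x)\,dx=u$. Identify $f$ and $u$ with their vectors of nodal values, and let $\|\cdot\|$ be the root mean square norm. The method is applied with $\mathcal R=\mathcal K_h$.

\begin{theorem}
Suppose that $\|f\|\le1$, $\|u-\mathcal K_hf\|\le\varepsilon_h$ and $\|m-\mathcal K_hf\|\le\delta_h$. Then, for all $n\ge1$,
\[
 \|u-u_n\|\le\varepsilon_h+C\big(\tau^{1/2}+\delta_h^{1/2}+n^{-5/12}e^{-\pi\sqrt{n/6}}\big),
\]
where $C$ depends only on $T$ and on an upper bound for $\|\mathcal K_h\|$.
\end{theorem}
\begin{proof}
Argue as for Theorem~\ref{thm:ell}(a), with state $\mathcal K_hf$ and $\mu_1=1/\|\mathcal K_h\|$.
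\end{proof}

The small eigenvalues of $\mathcal K_h$, which enter \eqref{eq:old} through $\mu_L$ and $\|\mathrm V\|_2$, do not appear in this bound.

\section{Sharpness of the Error Estimates}\label{sec:sharp}
All our examples have $X=\bbR^{n+1}$, $A$ diagonal and $G$ invertible. Then $V_n=x^\perp$, where $x=\psi_{n+1}$ is the leading eigenvector of $H=G^{-1}$. Galerkin orthogonality says that $A(u-u_n)$ is a multiple of $x$, so
\begin{equation}\label{eq:err}
 u-u_n=\frac{(u,x)}{(A^{-1}x,x)}\,A^{-1}x .
\end{equation}
We first describe the entries of $H$.

\begin{lemma}\label{lem:H}
Put $a_i=H_{ii}^{1/2}$. After changing the signs of some basis vectors,
\[
 H_{il}\ge\frac{2\sqrt{y_iy_l}}{y_i+y_l}\,a_ia_l\qquad\text{for all }i,l.
\]
If $Z\le C_0G$ and all $y_i\ge1$, the reverse inequality holds with an extra factor $1+C_0$.
\end{lemma}
\begin{proof}
Let $g=Hp$ and $Z'=HZH\ge0$, and choose the signs so that $g_i\ge0$. Multiplying \eqref{eq:lyap} by $H$ on both sides gives $(y_i+y_l)H_{il}=g_ig_l-Z'_{il}$. In particular $g_i^2=2y_ia_i^2+Z'_{ii}$. By the Cauchy--Schwarz inequality,
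\[
 g_ig_l\ge2\sqrt{y_iy_l}\,a_ia_l+(Z'_{ii}Z'_{ll})^{1/2},\qquad |Z'_{il}|\le(Z'_{ii}Z'_{ll})^{1/2},
\]
which proves the lower bound. Under the extra hypotheses $Z'_{ii}\le C_0y_ia_i^2$, and the upper bound follows from the same identities.
\end{proof}

Next we choose the eigenvalues. The averaging step in the following proof is that of Newman \cite{New}.

\begin{lemma}\label{lem:nodes}
Let $k\ge1$ and $R=\pi\sqrt{k/\beta}$. There are $0<s_1<\dots<s_k<R$ and $\theta_1,\dots,\theta_k\in(0,1)$ such that
\begin{equation}\label{eq:nodes}
 \prod_{l\ne i}\Big|\tanh\frac{s_i-s_l}2\Big|\ge\frac{e^{\beta(s_i-R)}}{\theta_i}\quad(1\le i\le k),\qquad
 \prod_l\tanh\frac{s-s_l}2\ge e^{-\beta}\quad(s\ge R).
\end{equation}
Moreover $\sum_i\theta_i\le R/2$, and $\sum_{s_i\in I}\theta_i\le3$ for every interval $I$ of length one.
\end{lemma}
\begin{proof}
For $0=s_0\le s_1\le\dots\le s_k\le s_{k+1}=R$, put
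\[
 \Phi(s)=e^{-\beta s}\prod_{l=1}^k\Big|\tanh\frac{s-s_l}2\Big| .
\]
Since $\int_\bbR\log|\tanh(s/2)|\,ds=-\pi^2/2$, the mean of $\log\Phi$ on $[0,R]$ is at least $-\beta R/2-k\pi^2/(2R)=-\beta R$. Thus $\max_{[0,R]}\Phi\ge e^{-\beta R}>\Phi(R)$.

The gaps $s_{i+1}-s_i$ range over a simplex. Let $\mathcal C_i$ be the closed subset on which the maximum is attained in $[s_i,s_{i+1}]$. Every point of the simplex lies in some $\mathcal C_i$ whose gap is positive. By the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM}, closed sets with this property have a common point. For that configuration there are maximizers $t_i$ with
\[
 0\le t_0<s_1<t_1<\dots<s_k<t_k<R .
\]

Set $\theta_i=\tanh\frac{t_i-t_{i-1}}2\le\frac{t_i-t_{i-1}}2$. Then $\sum_i\theta_i\le R/2$. Among the intervals $[t_{i-1},t_i]$ with $s_i\in I$, all but at most two lie in $I$, so $\sum_{s_i\in I}\theta_i\le3$.

The function $\Phi(s)/|\tanh\frac{s-s_i}2|$ is log-concave on $[t_{i-1},t_i]$ and is at least $e^{-\beta R}/\theta_i$ at both ends. The same bound therefore holds at $s_i$, which is the first inequality in \eqref{eq:nodes}. Finally, $\Phi'(t_k)=0$ means that $\sum_l1/\sinh(t_k-s_l)=\beta$. Since $-\log\tanh(t/2)=\operatorname{arsinh}(1/\sinh t)\le1/\sinh t$, the second inequality holds at $s=t_k$, and hence for all larger $s$.
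\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\nu\ge0$, $T>0$ and either time scheme. There are $c>0$ and $n_0$ with the following property. Let $n_0\le n<M$, $0\le\delta\le1$ and $\kappa\in\{\kappa_n,\hat\kappa_n\}$. Put $\epsilon=\max\{\delta^{1/(\nu+1)},\kappa\}$, and suppose that $\tau\le c\epsilon$. Then there are a diagonal matrix $A\ge I$ of order $n+1$ and vectors $f,m$ with $\|A^\nu f\|\le1$ and $\|m-A^{-1}f\|\le\delta$ such that
\begin{enumerate}
\item[(a)] $\|u-u_n\|_A\ge\|u-u_n\|\ge c\,\epsilon^{\nu+1/2}$, if $\kappa=\kappa_n$;
\item[(b)] $\dist(f,V_n)\ge c\,\epsilon^\nu$, if $\kappa=\hat\kappa_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Label the coordinates by $0,1,\dots,n-1$ and $*$. Steps 1--4 treat the case $\epsilon=\kappa$ with exact data, and Step 5 treats the case $\epsilon=\delta^{1/(\nu+1)}$. Note that $V_n$ does not change when $m$ is multiplied by a nonzero scalar.

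\medskip\noindent\emph{Step 1: the example.}
Apply Lemma~\ref{lem:nodes} with $k=n-1$, and put $\Lambda=(2\pi\sqrt\beta+2)\sqrt n/T$ and $\Gamma=\Lambda e^R$. Then
\begin{equation}\label{eq:Gamma}
 R\,\Gamma^{2\beta}\asymp\hat\kappa_n^{-2\beta},\qquad R^2\,\Gamma^{2\beta}\asymp\kappa_n^{-2\beta}.
\end{equation}
Let $K\ge1$ be a large constant to be fixed below. The constants in Steps 1--4 do not depend on it. For $1\le i<n$, define
\begin{align*}
 y_0&=1,& y_i&=\Lambda e^{s_i},& y_*&=K/\kappa,\\
 \omega_0&=\kappa^\beta,& \omega_i&=y_i^{-\nu-1}(\theta_i/R)^{1/2},& \omega_*&=y_*^{-\nu-1}.
\end{align*}
For $n\ge n_0$ we have $\Lambda>1$, $y_*\ge3\Gamma$ and $\kappa\le T/q$. We assume $\tau\le\kappa/K$, so that $\tau y_i\le1$ for every index. By \eqref{eq:y}, there are $\mu_i\in[y_i,2y_i]$ with $y(\mu_i)=y_i$. Let $A=\diag(\mu_i)$, and let $m=u$ have entries $\mu_i\omega_i/y_i$. Then $f=Au$ satisfies $\|A^\nu f\|\le C$, which suffices after scaling.

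\medskip\noindent\emph{Step 2: the matrix $H$.}
For $i\ne0$ let $\Pi_i=\prod_{l\ne0,i}|y_i-y_l|/(y_i+y_l)$. By \eqref{eq:nodes} and $y_*\ge3\Gamma$,
\begin{equation}\label{eq:Pi}
 \Pi_i\ge\frac{e^{\beta(s_i-R)}}{2\theta_i}\quad(1\le i<n),\qquad e^{-\beta}\le\Pi_*\le1 .
\end{equation}
Given $v\in X$, put $\xi_i=\omega_iv_i$ and $\be=\sum_{i\ne0}\xi_i\be_{y_i}$. By \eqref{eq:muntz},
\begin{equation}\label{eq:xi}
 |\xi_i|\le\sqrt{2y_i}\,\Pi_i^{-1}|\be|\qquad(i\ne0),
\end{equation}
and this constant is the best possible.

The numbers $z_i=(2-\tau y_i)/(2+\tau y_i)$ lie in $[e^{-2\tau y_i},e^{-\tau y_i}]$. For $i\ne0$ we also have $\Pi_i^{-1}e^{-Ty_i/2}\le Ce^{\beta R-T\Lambda/2}\le Ce^{-\sqrt n}$. Hence \eqref{eq:xi} gives
\begin{equation}\label{eq:tail}
 \Big(\sum_{j\ge M/2+1}(\be)_j^2\Big)^{1/2}+\sum_{i\ne0}|\xi_i|z_i^M\le Cne^{-\sqrt n}|\be| .
\end{equation}
Let $E$ be the norm of the first $M$ entries of $\xi_0\be_{y_0}+\be$. By \eqref{eq:G}, $E^2\asymp(Gv,v)$. The sequence $\be_{y_0}$ has norm at most $1$, and its entries with $M/2+1\le j\le M$ have norm at least $c$. Thus \eqref{eq:tail} implies
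\[
 c|\xi_0|\le E+Cne^{-\sqrt n}|\be|,\qquad (1-Cne^{-\sqrt n})|\be|\le E+|\xi_0| .
\]
For $n\ge n_0$ it follows that
\begin{equation}\label{eq:equiv}
 (Gv,v)\asymp\xi_0^2+|\be|^2 .
\end{equation}
Since $(w_M,v)=\sum_i\xi_iz_i^M$, estimates \eqref{eq:tail} and \eqref{eq:equiv} give $(w_M,v)^2\le C(Gv,v)$. The same bound holds for $\tu_M$ and $\bar u$ by the Cauchy--Schwarz inequality. So $Z\le CG$, and both bounds of Lemma~\ref{lem:H} apply.

Finally, $a_i^2=\max_{v\ne0}v_i^2/(Gv,v)$. From \eqref{eq:Pi}, \eqref{eq:xi} and \eqref{eq:equiv} we obtain
\begin{equation}\label{eq:a}
 a_0\asymp\kappa^{-\beta},\qquad a_*\asymp K^\beta\kappa^{-\beta},\qquad a_i^2\le CR\,\Gamma^{2\beta}\theta_i\quad(1\le i<n).
\end{equation}

\medskip\noindent\emph{Step 3: the last coordinate is not resolved.}
By the Schur test, the block of $H$ with indices $1,\dots,n-1$ has norm at most
\[
 \max_{1\le i<n}\sum_{l=1}^{n-1}H_{il}\frac{a_l}{a_i}
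 \le CR\,\Gamma^{2\beta}\max_i\sum_l\theta_le^{-|s_i-s_l|/2}\le CR\,\Gamma^{2\beta}\le C\kappa^{-2\beta}.
\]
Adding the index $0$ increases the norm by at most $a_0^2$. By eigenvalue interlacing, the second largest eigenvalue of $H$ is at most $C\kappa^{-2\beta}$. In other words, $\sigma_n\ge c\kappa^\beta$.

Let $t\in\{0,1\}$, and apply Lemma~\ref{lem:filter} at the scale $\kappa$ with $F(s)=s^t$. Then $|g(s)-s^t|\le Cs^{\nu+1}$ for all $s>0$, so $\|A^tu-\kappa^{-t}S\bc\|\le C\kappa^{\nu+1-t}$. Consequently $P_nA^tu=S\bc'$ with
\[
 |\bc'|\le\kappa^{-t}|\bc|+C\kappa^{\nu+1-t}/\sigma_n\le C\kappa^{-t-1/2}.
\]
By \eqref{eq:row} and $\kappa\mu_*\ge K$, we get $|(P_nA^tu,\phi_*)|\le CK^{-1/2}\mu_*^t|m_*|$. On the other hand, $|(A^tu,\phi_*)|=\mu_*^t|m_*|\ge y_*^{t-\nu-1}$. For large $K$, therefore,
\begin{equation}\label{eq:unres}
 \dist(A^tu,V_n)\ge\tfrac12y_*^{t-\nu-1}.
\end{equation}
The case $t=1$ proves (b).

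\medskip\noindent\emph{Step 4: the Galerkin error.}
Now let $\kappa=\kappa_n$. By \eqref{eq:Gamma} and \eqref{eq:a}, $\sum_{i\ne*}a_i^2\le CK^{-2\beta}a_*^2$. For large $K$ this gives $a_*^2\le\sigma_{n+1}^{-2}\le\tr H\le2a_*^2$. By Lemma~\ref{lem:H} and Perron's theorem, we may take the unit eigenvector $x=\sigma_{n+1}^2Hx$ to have positive entries.

Put $\Theta=\sum_la_lx_ly_l^{-1/2}$. Since $H_{il}\le Ca_ia_l(y_i/y_l)^{1/2}$,
\[
 x_iy_i^{-1/2}\le Ca_ia_*^{-2}\,\Theta\qquad\text{for all }i.
\]
Multiplying by $a_i$ and summing over $i\ne*$ gives $\Theta\le a_*x_*y_*^{-1/2}+CK^{-2\beta}\Theta$. Fix $K$ so large that, in addition to the earlier requirements, $\Theta\le2a_*x_*y_*^{-1/2}$. Then
\[
 (A^{-1}x,x)\le\sum_i\frac{x_i^2}{y_i}\le C\frac{x_*^2}{y_*},\qquad
 x_0\ge\sigma_{n+1}^2H_{0*}x_*\ge cK^{-\beta}\frac{x_*}{\sqrt{y_*}} .
\]
Also $|(u,x)|\ge\frac12y_*^{-\nu-1}$, by \eqref{eq:unres} with $t=0$. Since $x_*\le1$ and $\mu_0\le2$, the coordinate $0$ of \eqref{eq:err} gives
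\[
 \|u-u_n\|\ge cK^{-\beta}y_*^{-\nu-1/2},
\]
which proves (a).

\medskip\noindent\emph{Step 5: the noise term.}
Suppose $\epsilon=\delta^{1/(\nu+1)}$. Choose distinct eigenvalues $\mu_i\ge1$ with $\mu_0=1$ and $\mu_*=(2/\delta)^{1/(\nu+1)}$. Let $u=\frac\delta2\phi_*$, so that $\|A^\nu f\|=1$. Every $m$ with $\|m\|\le\delta/2$ is admissible, so we may prescribe the direction of $m$ freely.

If all $m_i\ne0$, then $G$ is invertible, by \eqref{eq:G}, $M\ge n+1$ and Vandermonde's determinant. Moreover $H_{il}=H^1_{il}/(m_im_l)$, where $H^1$ does not depend on $m$, and $H^1_{0*}\ne0$ by Lemma~\ref{lem:H}. Take $m_*=1$. The $2\times2$ block of $H$ with indices $0$ and $*$ has a simple leading eigenvalue; let $x'$ be the unit eigenvector. The ratio $|x'_0/x'_*|$ is continuous in $m_0>0$. It tends to $\infty$ as $m_0\to0$ and to $0$ as $m_0\to\infty$. Fix $m_0$ so that it equals $\mu_*^{-1/2}$.

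As $m_1,\dots,m_{n-1}\to\infty$, the vector $x$ tends to $x'$ up to sign. In the limit, the coordinate $0$ of \eqref{eq:err} has modulus $\delta\sqrt{\mu_*}/4\ge c\epsilon^{\nu+1/2}$, and $|(f,x')|\ge\mu_*^{-\nu}/\sqrt2\ge c\epsilon^\nu$. Taking these $m_i$ large and then rescaling $m$ proves (a) and (b).
\end{proof}

Theorems~\ref{thm:rate} and~\ref{thm:lower} together prove \eqref{eq:orderu} and \eqref{eq:orderf}, for $n_0\le n<M$, $\delta\le\min\{1,(T/q)^{\nu+1}\}$ and $\tau$ as in Theorem~\ref{thm:lower}.

\begin{remark}
Let $0<\nu\le2$ and $\tau\le c\delta^{1/(\nu+1)}$. Solving $\hat\kappa_n\asymp\delta^{1/(\nu+1)}$ shows that, in the worst case,
\[
 n=\Big(\frac{2\nu+3}{2\pi^2(\nu+1)^2}+o(1)\Big)\log^2\frac1\delta\qquad(\delta\to0)
\]
modes are necessary and sufficient for the optimal order $\delta^{\nu/(\nu+1)}$ \cite{EHN}. By Theorem~\ref{thm:lower}(b), necessity holds for every reconstruction with values in $V_n$.
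\end{remark}

\begin{remark}
For $\delta=0$, $\|A^\nu f\|\le1$ and $\tau\le\eta_n^{1/\beta}\le T/q$, Theorem~\ref{thm:main} gives $\|u-u_n\|_A\le C\eta_n^{(2\nu+1)/(2\nu+3)}$. This exponent cannot be increased, even in the norm of $X$ and with $\sqrt\rho$ in place of $\eta_n$. Indeed, the example of Step 4 has $\eta_n\asymp\sqrt\rho\asymp\kappa_n^\beta$.
\end{remark}

\section{Conclusion and Extensions}\label{sec:concl}
The pseudo-time POD method converges for every source, on a fixed time interval and with noisy data, with an energy-norm constant that does not depend on the operator. For small time steps, the worst-case errors of the state and of the Tikhonov reconstruction have the exact orders \eqref{eq:orderu} and \eqref{eq:orderf}.

The lower bounds range over all operators with $\mu_1\ge1$, so a particular operator or source may converge faster. We have not determined the exact order when the time step is the dominant error. The noise is measured in the norm of $X$, and random point measurements, as in \cite{ZZ}, would need a further argument. It would also be natural to analyze in the same way the separate POD spaces for $u$ and $f$ suggested in \cite{WXZZ}.

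\end{document}
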